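# A SHORT CONVERGENCE PROOF FOR AN OUTER APPROXIMATIONS ALGORITHM WITH CONSTRAINT DROPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short, self-contained proof of the convergence theorem for the outer approximations algorithm of Mayne, Polak and Trahan. The hypotheses are those used in the original proof: smooth data, compact parameter sets, and an inner maximization routine which converges uniformly over compact sets of designs and over its starting points. Stationarity follows from one chain of inequalities, and feasibility, in both cases of the theorem, from one estimate.

## 1. Introduction

A design which must meet its specifications over a whole range of frequencies, loads or component values leads to the problem

$$P:\quad \min\{f(z)\mid g^j(z)\le 0,\ j=1,\dots,p;\ \ \phi^\ell(z,\omega^\ell)\le 0,\ \omega^\ell\in\Omega^\ell,\ \ell=1,\dots,q\},\tag{1}$$

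with $z\in\mathbb R^n$ and compact sets $\Omega^\ell$. An outer approximations method works with finitely many of these constraints and adds those which it finds to be violated. The idea goes back to the cutting plane methods of Cheney and Goldstein [Ref. 1] and Kelley [Ref. 2], and was developed by Levitin and Polyak [Ref. 3] and Blankenship and Falk [Ref. 4]. Eaves and Zangwill [Ref. 5] allowed constraints to be dropped after a sufficient increase in cost.

Mayne, Polak and Trahan [Ref. 6] made this scheme implementable for nonconvex problems. Their algorithm solves all subproblems inexactly. It produces iterates $z_i$, and a subsequence $x_k$ at which dropping is permitted. Their Theorem 2.1 says that the accumulation points of $\{x_k\}$, or those of $\{z_i\}$ if $\{x_k\}$ is finite, are feasible and stationary. Its proof passes through two propositions, a corollary and two lemmas.

Gonzaga and Polak [Ref. 7] and Polak [Ref. 8] developed further dropping schemes and the theory of optimality functions.¹ Recent results have different hypotheses. Seidel and Küfer [Ref. 9] obtain stationary limits by following Lagrange multipliers under a constraint qualification. Bigi and Tomassini [Ref. 10] take set limits of generalized gradients, with bounded multipliers or a constraint qualification. Schmid and Poursanidis [Ref. 11] combine dropping with inexact subproblems in the convex case.

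We prove both assertions of the theorem in [Ref. 6], without convexity, a constraint qualification or boundedness of the iterates. Two observations remove most of the original analysis.

(i) *The optimality function need not be shown to be continuous.* It is a minimum over directions $h$, less a nonnegative constraint violation. We discard the violation, fix $h$, and only then take the limit. The existence, boundedness and accumulation points of the minimizing directions are then not needed, and neither are the auxiliary functions $\tilde\theta$ and $\sigma$ of [Ref. 6].

(ii) *The costs need not be shown to converge.* Near an infeasible accumulation point, every constraint generated is violated by a fixed amount at every nearby iterate. Keeping one such constraint contradicts the accuracy of the subproblems. Dropping infinitely often near the point sends the cost to $+\infty$. This replaces Proposition 2.2 and the three separate feasibility arguments of [Ref. 6].

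The devices themselves are familiar, and the contribution is to show that they suffice. Enlarging the constraint set and fixing a direction both occur in the proof of Proposition 2.1 of [Ref. 6]. The retained constraint argument is the classical one of [Refs. 1, 2, 4], and our passage to a limiting maximizer is as in [Ref. 9, Lemma 3.2]. Paying for dropped constraints by an increase in cost is due to [Ref. 5], and summing the increases is a standard device from descent methods.

¹ Refs. 7 and 8 are cited from memory, for their general approach. Detailed comparisons in this note are with the 1977 memorandum version of Ref. 6, whose numbering we use.

## 2. The Algorithm

**Assumption 2.1:** $f$ and the $g^j$ are real functions of class $C^1$ on $\mathbb R^n$. Each $\phi^\ell$, together with its gradient $\nabla_z\phi^\ell$, is continuous on $\mathbb R^n\times\mathbb R^{\nu_\ell}$. □

**Assumption 2.2:** Each $\Omega^\ell\subset\mathbb R^{\nu_\ell}$ is compact. □

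An empty $\Omega^\ell$ imposes no constraint, so we take these sets to be nonempty. Write $\Omega=(\Omega^1,\dots,\Omega^q)$, and read $\omega\in\Omega$ and $\Omega'\subset\Omega$ componentwise. For $\Omega'=\Omega$, or for $\Omega'\subset\Omega$ with finite (possibly empty) components, let

$$\begin{aligned}m_{\Omega'}(z,h)\triangleq\tfrac12\|h\|^2+\max\{&\langle\nabla f(z),h\rangle;\ \ g^j(z)+\langle\nabla g^j(z),h\rangle,\ j=1,\dots,p;\\ &\phi^\ell(z,\omega^\ell)+\langle\nabla_z\phi^\ell(z,\omega^\ell),h\rangle,\ \omega^\ell\in\Omega'^\ell,\ \ell=1,\dots,q\}.\end{aligned}\tag{2}$$

Clearly $m_{\Omega'}\le m_\Omega$. Also, $m_\Omega(\cdot,h)$ is continuous, because the maximum of a jointly continuous function over a fixed compact set is continuous.

The constraint violation and the optimality function are

$$\psi_{\Omega'}(z)\triangleq m_{\Omega'}(z,0)\ge0,\qquad \theta_{\Omega'}(z)\triangleq\inf_{h\in\mathbb R^n}m_{\Omega'}(z,h)-\psi_{\Omega'}(z)\le0.\tag{3}$$

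These are the functions (3), (4) and (9) of [Ref. 6], with the common term $-\psi_{\Omega'}(z)$ taken outside the maximum. The feasible set of $P$ is $F_\Omega=\{z\mid\psi_\Omega(z)=0\}$. A feasible point is called stationary if $\theta_\Omega(z)=0$.

**Proposition 2.1:** Let Assumptions 2.1 and 2.2 hold, and let $\Omega_i\subset\Omega$ have finite components. If $z_i\to z^*$ and $\theta_{\Omega_i}(z_i)\to0$, then

$$-\psi_\Omega(z^*)\le\theta_\Omega(z^*)\le0.$$

**Proof:** For each fixed $h$,

$$\theta_{\Omega_i}(z_i)\le m_{\Omega_i}(z_i,h)\le m_\Omega(z_i,h).\tag{4}$$

Letting $i\to\infty$ gives $0\le m_\Omega(z^*,h)$. Take the infimum over $h$ and use (3). □

The algorithm looks for violated constraints by approximately maximizing

$$\phi(z,\omega)\triangleq\max_{1\le\ell\le q}\phi^\ell(z,\omega^\ell)\tag{5}$$

over $\omega\in\Omega$. Let $s(N,z,\omega')\in\Omega$ be the output of $N$ steps of a routine for this task, started at $\omega'\in\Omega$.

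**Assumption 2.3:** As $N\to\infty$, $s(N,z,\omega')$ tends to a maximizer $\hat s(z)$ of $\phi(z,\cdot)$ over $\Omega$, uniformly in $\omega'$ and in $z$ on compact sets. □

Uniformity in the starting point $\omega'$ is tacit in [Ref. 6], whose relations (23) and (28) rely on it. Appendix A shows that it cannot simply be omitted, and that those two relations may be assumed instead.

We now restate the algorithm of [Ref. 6].

**Master Algorithm**

**Data:** $\tau,\gamma,\mu_1,\mu_2>0$; $\beta\in(0,1)$; positive integers $t(i)$ increasing to $\infty$; $\omega_{-1}\in\Omega$.

**Step 0:** Start with $i=k=0$, $f_0=-\infty$, $\delta_0=0$, and every $\Omega_0^\ell$ empty.

**Step 1:** Find $z_i$ with

$$\theta_{\Omega_i}(z_i)\ge-\mu_1\beta^i,\qquad\psi_{\Omega_i}(z_i)\le\mu_2\beta^i.\tag{6}$$

**Step 2:** Put $\omega_i=s(t(i),z_i,\omega_{i-1})$.

**Step 3:** Form $\Omega_{i+1}$ from $\Omega_i$ by adjoining $\omega_i^\ell$ to the $\ell$-th component for each $\ell$ with $\phi^\ell(z_i,\omega_i^\ell)>0$.

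**Step 4:** If $\phi(z_i,\omega_i)>0$ and

$$f(z_i)\ge f_k+\tau(1-\beta^k)\delta_k-\gamma\beta^k,\tag{7}$$

then drop from each $\Omega_{i+1}^\ell$ the points $\omega^\ell$ with $\phi^\ell(z_i,\omega^\ell)<0$, record

$$x_{k+1}=z_i,\qquad f_{k+1}=f(z_i),\qquad\delta_{k+1}=\phi(z_i,\omega_i),$$

and increase $k$ by one. In all cases, increase $i$ by one and return to Step 1. □

**Lemma 2.1:** Under Assumptions 2.1–2.3, $z^*\in F_\Omega$ in each of the following cases:

(a) constraints are dropped in only finitely many iterations, and $z^*$ is an accumulation point of the infinite sequence $\{z_i\}$;

(b) $\{x_k\}$ is infinite, and $z^*$ is one of its accumulation points.

**Proof:** Since the $\Omega^\ell$ are compact, there is an infinite index set $K$ along which $(z_i,\omega_i)\to(z^*,\omega^*)$ for some $\omega^*\in\Omega$. In case (b), choose $K$ among the iterations at which an $x_k$ is recorded.

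By (6), $g^j(z^*)\le0$ for all $j$. The points $z_i$, $i\in K$, lie in a compact set, so Assumption 2.3 gives $\hat s(z_i)\to\omega^*$ along $K$. Taking limits in $\phi(z_i,\omega)\le\phi(z_i,\hat s(z_i))$ yields

$$\phi(z^*,\omega)\le\phi(z^*,\omega^*)\quad\text{for all }\omega\in\Omega.\tag{8}$$

Suppose $z^*\notin F_\Omega$. By (8), $\phi^\ell(z^*,\omega^{*\ell})>\varepsilon$ for some $\ell$ and some $\varepsilon>0$. By continuity, after removing finitely many indices from $K$,

$$\phi^\ell(z_r,\omega_i^\ell)>\varepsilon\quad\text{for all }i,r\in K.\tag{9}$$

In case (a), fix $i\in K$ later than every drop. By (9) with $r=i$, Step 3 adjoins $\omega_i^\ell$, and it is never removed. Hence (9) and (6) give $\varepsilon<\mu_2\beta^r$ for all $r>i$ in $K$, which is impossible.

In case (b), all the $\delta_k$ with $k\ge1$ are positive, and by (9) with $r=i$ infinitely many of them exceed $\varepsilon$. Summing the successful tests (7) for $k=1,\dots,N$ gives

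$$f(x_{N+1})\ \ge\ f(x_1)+\tau(1-\beta)\sum_{k=1}^N\delta_k-\frac{\gamma\beta}{1-\beta}.\tag{10}$$

Thus $f(x_k)\to+\infty$. This is also impossible, since a subsequence tends to $f(z^*)$. □

Proposition 2.1 and Lemma 2.1 together give the convergence theorem.

**Theorem 2.1** (Mayne, Polak and Trahan): Let Assumptions 2.1–2.3 hold, and let the Master Algorithm generate an infinite sequence $\{z_i\}$.

(a) If $\{x_k\}$ is finite, or more generally if constraints are dropped in only finitely many iterations, then $z^*\in F_\Omega$ and $\theta_\Omega(z^*)=0$ for each accumulation point $z^*$ of $\{z_i\}$.

(b) If $\{x_k\}$ is infinite, the same holds for each accumulation point $z^*$ of $\{x_k\}$.

**Proof:** Lemma 2.1 gives $\psi_\Omega(z^*)=0$. By (3) and (6), $\theta_{\Omega_i}(z_i)\to0$. Apply Proposition 2.1 to a subsequence of $\{z_i\}$ tending to $z^*$. □

## Appendix A

This appendix concerns the reading of Assumption 2.3 and is not needed for the proof.

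The assumption was used only to obtain (8). That inequality also follows if

$$e_i\triangleq\max_{\omega\in\Omega}\phi(z_i,\omega)-\phi(z_i,\omega_i)\to0\quad\text{along }K,\tag{A1}$$

by taking limits in $\phi(z_i,\omega)\le\phi(z_i,\omega_i)+e_i$. So Theorem 2.1 remains true when Assumption 2.3 is replaced by the requirement that $e_i\to0$ along the convergent subsequences in question. Relations (23) and (28) of [Ref. 6] imply this requirement.

Convergence for each starting point separately is not enough. Take $n=p=q=1$ and

$$f\equiv0,\qquad g^1\equiv-1,\qquad\Omega^1=[0,1],\qquad\phi^1(z,\omega)=2\omega-1-z.$$

Let $s(N,z,\omega')=\omega'/2$ if $0<\omega'\le2^{-N}$, and $s(N,z,\omega')=1$ otherwise. For each fixed $\omega'$ and all large $N$, this routine returns the exact maximizer $1$ for every $z$.

Now take $t(i)=i+1$ and $\omega_{-1}=1/2$. By induction, $\omega_i=2^{-i-2}$. With $z_i=0$ for all $i$, we have $\phi^1(z_i,\omega_i)<0$, so no constraint is ever added. Then $\theta_{\Omega_i}(0)=\psi_{\Omega_i}(0)=0$, and (6) holds. This is therefore a valid run of the algorithm. Its limit $0$ is infeasible, since $\phi^1(0,1)=1$.

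## Conclusion

The convergence theorem rests on inequality (4) for stationarity and on estimate (9) for feasibility. The proof never uses which constraints Step 4 removes, so any of them may be dropped when its test succeeds. It also gives a quantitative statement. If $\{x_k\}$ is infinite and has an accumulation point $z^*$, passing to a subsequence in (10) shows that the recorded violations are summable:

$$\sum_{k=1}^\infty\delta_k\le\frac{f(z^*)-f(x_1)+\gamma\beta/(1-\beta)}{\tau(1-\beta)}.$$
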